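# Mechanism Sharing for Experimental Design: Identifying Hidden Confounders Takes Nearly One Knock-out per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

How many experiments does it take to tell all causal structures on $n$ variables apart? When hidden confounders act on pairs of variables, $O(\log n)$ are enough. For confounders of arbitrary order, Ansanelli, Wolfe and Spekkens showed that the $2^n$ knock-out experiments distinguish everything that can be distinguished, and raised the question of how far a probing scheme can be weakened. We determine the number of knock-out experiments needed up to a logarithmic factor: it lies between $\Omega(n/\log n)$ and $n+1$. For arbitrary hard or soft mechanism changes, we show that $\Omega(\sqrt n/\log n)$ domains are needed. The lower bounds hold with infinite data, on all finite state spaces, and against every equality or inequality constraint. They follow from simulation theorems: across few domains, a confounder of all $n$ variables can be replaced exactly by confounders that each miss a variable. The proofs use constructively the mechanism-sharing constraints that were introduced for partial transportability.

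## 1 Introduction

Experiments are expensive, and a basic lesson of experimental design is that few are needed if many factors are varied at once. Without hidden variables, about $\log n$ experiments determine a causal graph [6]. Logarithmic or polylogarithmic designs also exist with hidden confounding, for linear models [7] and for sparse graphs with pairwise confounders [8].

A hidden cause may act on more than two variables, however. One factor that drives an entire system is a different hypothesis from several factors that each drive a part of it, even when both give the same bidirected edges. Evans's mDAGs record this difference [5]. Ansanelli, Wolfe and Spekkens [2] proved that the mDAG is exactly what observation and intervention can reveal, and asked to what extent the probing scheme can be weakened without losing that power. They showed that it suffices to run all $2^n$ patterns in which each variable is either observed or forced to one fixed value. We call these *knock-out* experiments. To our knowledge, no superlogarithmic lower bound on their number was known.

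Such a bound is difficult because it must defeat every possible test. Two structures that satisfy the same independences usually differ in their inequality constraints [3, 19]. One has to show that *all* data generated by one structure are generated exactly by another.

We approach this through the work of Jalaldoust, Bellot and Bareinboim [1]. They represent several domains by a tuple of canonical models, and they express each invariance assumption by tying a mechanism across the tuple. Their purpose is to bound the risk of a classifier in an unseen domain. We use the same constraints to build models. A variable may be ignorant of which model is in force, provided that the models it cannot tell apart share its mechanism. Our contributions are the following.

- **Section 2.** We formalize separating designs. From the witnesses in [2], we observe that $n+1$ domains suffice, and that $O(\log n)$ suffice for pairwise confounders (Proposition 1).
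- **Section 3.** We prove that every separating knock-out design has $\Omega(n/\log n)$ domains (Theorem 1, Corollary 1).
- **Section 4.** We prove that every separating design, with any pattern of shared mechanisms, has $\Omega(\sqrt n/\log n)$ domains (Theorem 2).

**Preliminaries.** The observed variables are $X_1,\dots,X_n$, with $n\ge3$. Each has a finite state space containing $0$. Logarithms are to base 2.

**Definition 1 (Causal structure [5]).** A causal structure, or mDAG, $\mathcal G$ is a DAG on the observed variables together with a downward-closed family of subsets of $[n]$, called *faces*, that includes all singletons. A structural causal model (SCM) on $\mathcal G$ has an independent exogenous variable $U_S$ for each face $S$, and mechanisms $X_i\gets f_i(pa_i,(U_S)_{S\ni i})$. □

## 2 Separating Causal Structures through Multiple Domains

We first specify what the analyst knows about the domains.

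**Definition 2 (Design).** A design consists of $K$ domains and, for each $i$, an equivalence relation $\sim_i$ on them. Some classes of $\sim_i$ may be *fixed* to a value of $X_i$. A tuple of SCMs follows the design if:

- they have a common exogenous distribution;
- $f_i^e=f_i^{e'}$ whenever $e\sim_i e'$;
- each fixed class has the corresponding constant mechanism.

We write $\mathcal M(\mathcal G)$ for the set of tuples $(P^1,\dots,P^K)$ entailed by such SCMs on $\mathcal G$. □

The discrepancy sets of [1] are $\Delta_{ee'}=\{X_i:e\not\sim_i e'\}$. In a *knock-out design*, each domain fixes some set of variables to $0$ and leaves the others with their natural mechanisms. The observational domain, if present, counts as one of the $K$.

**Definition 3 (Separating design).** A design is separating if, for any two distinct structures, $\mathcal M(\mathcal G)\ne\mathcal M(\mathcal G')$ for some choice of finite state spaces. □

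Two structures will be central. Both have every edge $X_i\to X_j$ with $i<j$. In $\mathcal G^+$, every subset of $[n]$ is a face. In $\mathcal G^-$, every subset except $[n]$ is a face. They have the same directed and bidirected edges. In $\mathcal G^-$ we write $U_i$ for the confounder seen by every variable *except* $X_i$.

**Example 1 (A common coin).** In $\mathcal G^+$, let every variable equal one hidden fair coin. Take $K<n$ knock-out domains, and let $J$ consist of the first surviving variable of each domain. Give the coin to the variables in $J$ only, and let every other variable output the OR of its predecessors. This reproduces all $K$ distributions in $\mathcal G^-$. □

Enough experiments rule out such imitations.

**Proposition 1 (Sufficient designs).** *Consider a knock-out design, or a design with no fixed classes, that has an observational domain. Let $d\ge2$. Suppose that for every set $S$ with $2\le|S|\le d$ and every $i\in S$, there is a domain in which $X_i$ is the only member of $S$ that keeps its observational mechanism. If $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G')$ for binary variables, then $\mathcal G'$ contains every directed edge of $\mathcal G$ and every face of $\mathcal G$ of size at most $d$.*

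For $d=n$, add to the observational domain the $n$ domains that each spare one variable. This gives a separating design with $n+1$ domains. For $d=2$, it suffices to intervene on the variables whose index has a given binary digit in a given place. This uses $2\lceil\log n\rceil+1$ domains. The question is whether a similar saving is possible for all $d$.

## 3 Canonical Models for Knock-out Experiments

In Example 1, the variables that needed the coin were known in advance. In general they are random.

**Example 2 (A random speaker).** Let $n\ge7$, and take the observational domain and $do(X_1=0)$. The natural value of $X_1$ is a fair coin $c$. A uniformly random speaker among $X_2,\dots,X_n$ outputs $1+c$, and the others output $0$.

To imitate this in $\mathcal G^-$, put a fair bit in each of $U_2,U_3,U_4$, and let $c$ be their majority. Each of $X_2,X_3,X_4$ knows $c$ when the two bits it sees agree. That event has probability $1/2$ and is independent of $c$.

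Let $U_1$ name each of these three variables as *candidate* with probability $2/(n-1)$, and otherwise name no candidate. It also names a uniformly random *reserve* among $X_5,\dots,X_n$. The candidate speaks if it knows $c$. In all other cases the reserve speaks. The speaker is then uniform and independent of $c$. □

To treat arbitrary SCMs, we record what a single exogenous state produces in every domain.

**Definition 4 (Profiles and their discrepancy).** A profile $\omega=(\mathbf v^1,\dots,\mathbf v^K)$ is a $K\times n$ array of values that respects the fixed classes. For two profiles, $\Delta(\omega,\tilde\omega)$ is the set of $i$ for which there are domains $e\sim_i e'$ such that $\mathbf v^e$ and $\tilde{\mathbf v}^{e'}$ agree on the parents of $X_i$ but differ on $X_i$. □

A tuple of SCMs that follows the design produces a random profile with $\Delta(\omega,\omega)=\emptyset$. The next lemma is the pointwise form of mechanism sharing.

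**Lemma 1 (Gluing).** *Let $T$ map the values of finite, independent exogenous variables of $\mathcal G$ to profiles. Suppose that $i\notin\Delta(T(\mathbf u),T(\mathbf u'))$ whenever $\mathbf u$ and $\mathbf u'$ agree on the exogenous variables seen by $X_i$. Then the laws of the rows of $T(\mathbf U)$ form a tuple in $\mathcal M(\mathcal G)$.*

Call $i$ a *branching position* of a set of rows if two of them first differ at $i$. A prefix tree with $N$ leaves has at most $N-1$ branching vertices, so $N$ rows have at most $N-1$ branching positions. In $\mathcal G^\pm$, every element of $\Delta(\omega,\tilde\omega)$ is a branching position of the rows of $\omega$ and $\tilde\omega$. A short list of profiles therefore shares almost all of its mechanisms. This leads to the main result.

**Theorem 1 (Simulating a global confounder).** *There is a universal constant $C$ with the following property. Let a tuple of SCMs on $\mathcal G^+$ follow a design with $K$ domains, and let the first column of its profile take at most $r$ values. If $n\ge CrK\log n$, then its distributions belong to $\mathcal M(\mathcal G^-)$.*

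**Corollary 1 (The number of knock-outs).** *If a knock-out design has $K\le n/(2C\log n)$ domains, then $\mathcal M(\mathcal G^+)=\mathcal M(\mathcal G^-)$ on all finite state spaces. The smallest separating knock-out design therefore has between $n/(2C\log n)$ and $n+1$ domains.*

In words, no data from so few knock-outs can show that one hidden cause acts on the whole system. The pair $\mathcal G^\pm$ does not depend on the design. The bound therefore also applies to adaptive experimenters, and even to one who knows the true SCM and only wants to refute $\mathcal G^-$.

Theorem 1 also covers soft interventions in which each variable has a single alternative mechanism, as in [10]. If $X_1$ has $q$ states, then $r\le q^2$, so $\Omega(n/\log n)$ domains are needed for any fixed $q$.

## 4 Canonical Models for Arbitrary Mechanism Shifts

With unrestricted discrepancy sets and state spaces, $r$ is unbounded. A different construction removes the dependence on $r$.

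**Theorem 2 (Arbitrary designs).** *If $n\ge25000\,(K\log n)^2$, then $\mathcal M(\mathcal G^+)=\mathcal M(\mathcal G^-)$ for every design with $K$ domains and all finite state spaces. Every separating design therefore has $\Omega(\sqrt n/\log n)$ domains.*

The proof writes the data as a mixture of $n^{O(K)}$ *modes*, each of which is realizable in $\mathcal G^-$. Most pairs of modes share all but $O(K\log n)$ mechanisms. We arrange the modes on a hypercube whose coordinates are stored in the $U_i$, so that modes adjacent in direction $i$ share the mechanism of $X_i$.

## 5 Conclusion

Logarithmically many domains separate causal structures with pairwise confounders. With confounders of arbitrary order, polynomially many are needed under any pattern of mechanism sharing, and the number of knock-out experiments needed is $n^{1-o(1)}$.

## References

1. K. Jalaldoust, A. Bellot, E. Bareinboim. Partial transportability for domain generalization. NeurIPS 2024; arXiv:2503.23605.
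2. M. M. Ansanelli, E. Wolfe, R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686.
3. M. M. Ansanelli, E. Wolfe, R. W. Spekkens. The observational partial order of causal structures with latent variables. *J. Causal Inference* 14, 2026.
4. R. Carey, M. M. Ansanelli, E. Wolfe, R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
5. R. J. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 2016.
6. F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. UAI 2005.
7. A. Hyttinen, F. Eberhardt, P. O. Hoyer. Experiment selection for causal discovery. *JMLR* 14, 2013.
8. M. Kocaoglu, K. Shanmugam, E. Bareinboim. Experimental design for learning causal graphs with latent variables. NeurIPS 2017.
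9. R. Addanki, S. Kasiviswanathan, A. McGregor, C. Musco. Efficient intervention design for causal discovery with latents. ICML 2020.
10. M. Kocaoglu, A. Jaber, K. Shanmugam, E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. NeurIPS 2019.
11. A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA* 92, 1997.
12. J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML 2022.
13. T. C. Fraser. A combinatorial solution to causal compatibility. *J. Causal Inference* 8, 2020.
14. B. Steudel, N. Ay. Information-theoretic inference of common ancestors. *Entropy* 17, 2015.
15. M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS 1985.
16. N. Sauer, J. Spencer. Edge disjoint placement of graphs. *J. Combin. Theory B* 25, 1978.
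17. D. Sleator, R. Tarjan. A data structure for dynamic trees. *JCSS* 26, 1983.
18. A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM TOMS* 3, 1977.
19. C. Kang, J. Tian. Inequality constraints in causal models with hidden variables. UAI 2006.

# Appendix

## A Extended Related Work

**Probing schemes.** The closest work is [2]. The perfectly correlated coin in Proposition 1 comes from there; see also [4] and the common-ancestor principle of [14]. The upper bound amounts to counting the experiments that this witness uses. The new results are the simulation theorems and the lower bounds.

**Intervention design.** Lower bounds for learning with hidden variables, such as those in [9], concern recovery by prescribed tests or from every model in a class. For such a bound it is enough that two structures look alike on *some* data. Here they must agree on *all* data.

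**Equivalence of structures.** The face-splitting and face-merging rules of [3, 5] give graphical conditions for equivalence in a single domain. The equivalence proved here depends on the ratio of variables to domains.

**Techniques.** Canonical models originate in [11, 12], and their multi-domain form is due to [1]. Describing a model by a table over exogenous states is Fraser's possible-worlds viewpoint [13]. Using majorities to withstand missing participants is standard in collective coin flipping [15]. The proof of Theorem 2 borrows heavy paths [17], alias-type rounding [18] and the swapping argument of Sauer and Spencer [16].

## B Proofs

### B.1 Proof of Proposition 1

In both witnesses, every non-observational mechanism is the constant $0$, as is every variable not mentioned. Given a realization of the witness on $\mathcal G'$, let $E_i$ be the event that the observational mechanism of $X_i$ returns $0$ when all its observed parents are $0$.

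*Edges.* Suppose $X_j\to X_i$ is in $\mathcal G$ but not in $\mathcal G'$. Take $X_j\gets1$ and $X_i\gets X_j$. In the observational domain, the $\mathcal G'$-parents of $X_i$ are all $0$ and $X_i=1$, so $P(E_i)=0$. In the domain for $S=\{i,j\}$ and $i$, all variables are $0$, so $P(E_i)=1$. This is a contradiction.

*Faces.* Suppose $S$ is a face of $\mathcal G$ but not of $\mathcal G'$, with $|S|\le d$. Let all its members equal one fair coin. For each $i\in S$, the domain for $(S,i)$ gives $P(E_i)=1/2$. The event $E$ that all variables are $0$ in the observational domain has probability $1/2$ and is contained in each $E_i$. Hence $E=E_i$ almost surely for all $i\in S$.

Every exogenous variable of $\mathcal G'$ is unseen by some member of $S$, so resampling it leaves $\mathbb 1_E$ almost surely unchanged. Resampling them one at a time shows that $\mathbb 1_E$ almost surely equals an independent copy of itself. This contradicts $P(E)=1/2$. ∎

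### B.2 Proof of Lemma 1

Give each fixed class its constant. For any other class of $\sim_i$, consider a parent value $pa$ and a value of the exogenous variables seen by $X_i$. Look for a state $\mathbf u$ extending that value, and a row of $T(\mathbf u)$ in the class whose parent value is $pa$. Let the mechanism return entry $i$ of that row, or $0$ if there is no such row. By hypothesis, the result does not depend on the choice. By induction along a topological order, domain $e$ produces row $e$ of $T(\mathbf u)$. ∎

### B.3 Proof of Theorem 1

Fix the constants
$$\beta=10^{-3},\qquad\eta=(\beta/4)^4,\qquad\theta=(\beta\eta)^2,$$
and fix $p>0$ with $(2p)^{1/4}\le\theta/80000$. In particular $p\le1/16$. Put $m=n-1$, choose $L$ with $m/4<2^L\le m/2$, and write $w_\ell=2^\ell$. With $C=4/p$, the hypothesis gives
$$(L+2)rK\le pm.\tag{1}$$

**Step 1: panels.** Let $\mu$ be the law of the first column $c$ of the given profile. A *panel* $\rho$ assigns to each possible $c$ a profile $\rho(c)$ with that first column. Draw these profiles independently from their conditional laws, and call the resulting law of the panel $\nu$. If $c\sim\mu$ and $\rho\sim\nu$ are independent, then $\rho(c)$ has the required law.

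For a list of panels, let $B(\cdot)\subseteq\{2,\dots,n\}$ be the set of branching positions of all their rows, omitting position 1. By (1), $|B|\le pm$ for any list of at most $L+2$ panels.

**Step 2: windows.** For $W\subseteq\{2,\dots,n\}$, put $\sigma(W)=\nu\{\rho:B(\rho)\cap W=\emptyset\}$. We claim that there are sets $W_0\subset\dots\subset W_L$ with $|W_\ell|=w_\ell$ and
$$\sigma(W_\ell)\ge20^{-w_\ell},\qquad\tau_\ell\le\big(20(2p)^{1/4}\big)^{w_\ell}.\tag{2}$$
Here $\tau_\ell$ is the probability that $\ell+2$ independent $\nu$-panels satisfy $|B\cap W_\ell|>w_\ell/4$.

To prove the claim, draw $\rho_0\sim\nu$. Order $\{2,\dots,n\}\setminus B(\rho_0)$ uniformly at random, and let $W_\ell$ consist of the first $w=w_\ell$ elements. With $m'=\lceil(1-p)m\rceil$, we have $P(W_\ell=W)\le\sigma(W)/\binom{m'}{w}$. Since $w\le m/2$,
$$\mathbb E\,\frac1{\sigma(W_\ell)}\le\binom mw\Big/\binom{m'}w\le(1-2p)^{-w}\le2^w.$$
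Any $k$ specified places in the ordering all fall in a fixed set of size at most $pm$ with probability at most $(2p)^k$. A union bound gives $\mathbb E\,\tau_\ell\le2^w(2p)^{w/4}$. By Markov's inequality, each inequality in (2) fails with probability at most $10^{-w_\ell}$. These probabilities sum to less than 1, which proves the claim. Fix such windows.

**Step 3: reserves.** Draw panels $F=(\rho^{(0)},\dots,\rho^{(L)})$ independently, with $\rho^{(\ell)}$ drawn from $\nu$ conditioned on $B(\rho^{(\ell)})\cap W_\ell=\emptyset$. For a further panel $\rho$, put
$$B_\ell=B(\rho,\rho^{(0)},\dots,\rho^{(\ell)}).$$
Call $\rho$ *crowded at $\ell$* if $|B_\ell\cap W_\ell|>w_\ell/4$. Call $F$ *good* if, for every $\ell$,
$$\nu\{\rho\text{ crowded at }\ell\}\le\theta^{w_\ell}.\tag{3}$$

By (2), the first $\ell+1$ reserves have joint density at most $20^{2w_\ell}$ relative to independent $\nu$-panels. Markov's inequality shows that (3) fails with probability at most
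$$\big(8000(2p)^{1/4}/\theta\big)^{w_\ell}\le10^{-w_\ell}.$$
Thus $F$ is good with probability at least $1/2$. From now on, $F$ is conditioned to be good. Then
$$\operatorname{law}(\rho^{(\ell)})\le2\cdot20^{w_\ell}\,\nu.\tag{4}$$

No panel is crowded at $L$, because $pm\le w_L/4$. Define the *height* $h$ of $\rho$ as the least level such that $\rho$ is crowded at no $\ell\ge h$. Let $a(\rho)$ be the least element of $W_h\setminus B_h$.

We also allow an empty candidate $\bot$. It has height $0$, and $B_\ell$ is computed from the reserves alone. By (3), some panel is not crowded at each $\ell$, so $\bot$ is not crowded either.

**Step 4: the model.** The variable $U_1$ holds $F$ and a candidate $\rho$, possibly $\bot$. The law of the candidate given $F$ is chosen in Step 6.

Each $U_j$ with $j\ge2$ holds a draw $c_j\sim\mu$. For each $\ell\ge1$ and $a\in W_\ell$ there is an *alarm* $(\ell,a)$. It consists of one Bernoulli$(\eta)$ bit in $U_j$ for every $j\in W_\ell$. All these draws and bits are independent.

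An alarm *rings* if more than half of its bits are 1. The *address* is the index $a$ of a ringing alarm of highest level, with ties broken by least $a$. If no alarm rings, the address is the element of $W_0$. Set $c=c_{\text{address}}$. This does not involve $U_1$.

For $\ell\ge\max(h,1)$, call an alarm of level $\ell$ *warm* if more than $w_\ell/4$ of its bits outside $B_\ell$ are 1. The candidate is not crowded at these levels, so every ringing alarm there is warm. Let $t$ be the highest level with a warm alarm, or $t=h$ if there is none.

A candidate $\rho\ne\bot$ is *accepted* if $t=h$ and, when $h\ge1$, both of the following hold:

- $(h,a(\rho))$ is the only warm alarm of level $h$;
- all bits of that alarm outside $B_h$ are 1.

On acceptance, the address is $a(\rho)$. Select $\rho$ if it is accepted, and select the reserve $\rho^{(t)}$ otherwise. Let $T$ be the selected panel evaluated at $c$.

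**Step 5: mechanism sharing.** We check the hypothesis of Lemma 1. A change in $U_1$ preserves $c$, and hence the first column of $T$. Now change $U_j$ for some $j\ge2$, so that $t$ becomes $t'$. There are four cases.

1. *$t\ne t'$, say $t>t'$.* An alarm of level $t$ changed its warmth, so $j\notin B_t$. Both selected panels are in the list defining $B_t$.
2. *$t=t'$ and acceptance changes.* Then $t=h\ge1$. The conditions at level $h$ read only bits outside $B_h$, so $j\notin B_h$. Both selected panels are in the list defining $B_h$.
3. *The candidate is accepted both times.* Both addresses are $a(\rho)$. Either $c$ is unchanged, or $j=a(\rho)\notin B(\rho)$.
4. *The reserve $\rho^{(t)}$ is selected both times.* No alarm above level $t$ rings in either state, so $c$ is determined by $(U_k)_{k\in W_t}$. Either $c$ is unchanged, or $j\in W_t$, in which case $j\notin B(\rho^{(t)})$.

In each case, either the two profiles are equal or $j$ is not a branching position of their rows. Hence $j$ is not in their discrepancy set, and Lemma 1 applies.

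**Step 6: the exact law.** The column $c$ has law $\mu$ and is independent of $U_1$ and the alarm bits. It is therefore independent of the selected panel. It remains to give that panel the law $\nu$.

Given $U_1$, the probability that some alarm of level $\ell$ is warm is at most
$$w_\ell\,2^{w_\ell}\eta^{w_\ell/4}\le\beta^{w_\ell}.$$
These bounds sum over $\ell\ge1$ to at most $2\beta^2$. Distinct alarms are independent. So the acceptance probability $\alpha(\rho,F)$ is at least $1-2\beta^2$ at height $0$, and at least $\eta^{w_h}/2$ at height $h\ge1$.

Let $\mathcal K$ be the set of measures $\lambda$ with $0\le\lambda\le\nu$ and total mass $0.99$. For $\lambda\in\mathcal K$, draw the candidate $\rho$ with probability $\lambda(\rho)/\alpha(\rho,F)$, and draw $\bot$ with the remaining probability.

We check that this is a valid distribution. A panel of height $h\ge1$ is crowded at $h-1$. By (3), such panels have $\nu$-mass at most $\theta^{w_h/2}=(\beta\eta)^{w_h}$. They are therefore drawn with probability at most $2\beta^{w_h}$. The total probability of drawing a nonempty candidate is at most
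$$0.99/(1-2\beta^2)+4\beta^2<1.$$

Given $F$, the accepted candidates contribute exactly $\lambda$ to the law of the selected panel. The reserve of level $0$ is thus selected with probability at most $0.01$. A reserve of level $\ell\ge1$ is selected only if an alarm of that level is warm or the candidate has height $\ell$. This has probability at most $3\beta^{w_\ell}\le100^{-w_\ell}$.

Let $\varphi(\lambda)$ be the contribution of the reserves, averaged over $F$. It has mass $0.01$, and (4) gives
$$\varphi(\lambda)\le\sum_{\ell\ge0}2\,(20/100)^{w_\ell}\,\nu\le\nu.$$
Hence $\lambda\mapsto\nu-\varphi(\lambda)$ is an affine self-map of $\mathcal K$, which is nonempty, compact, convex and finite-dimensional. By Brouwer's theorem it has a fixed point. For that $\lambda$, the selected panel has law $\lambda+\varphi(\lambda)=\nu$. ∎

### B.4 Proof of Corollary 1

The inclusion $\mathcal M(\mathcal G^-)\subseteq\mathcal M(\mathcal G^+)$ is immediate. For the converse, take an SCM on $\mathcal G^+$. Let $R_i$ be the random function of the observed parents given by its $i$th natural mechanism. In particular, $R_1$ is the natural value of $X_1$.

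Modify the SCM as follows. Let $X_1\gets\mathbb 1\{R_1\ne0\}$. Let each later natural mechanism use $R_i$ if $X_1=0$, and return $0$ otherwise. The probabilities of outcomes with $x_1=0$ are unchanged in every domain. The modified tuple has $r\le2$, so Theorem 1 realizes it in $\mathcal G^-$.

We now restore the other outcomes. Let $X_1$ replace the value 1 by a private draw from the law of $R_1$ given $R_1\ne0$. For each possible $x\ne0$, add to $U_1$ an independent draw of $(R_2,\dots,R_n)$ given $R_1=x$. The later natural mechanisms use that draw when they see $X_1=x$. Every domain now has its original distribution.

The upper bound $n+1$ is Proposition 1. ∎

### B.5 Proof of Theorem 2

Put $\delta=n^{-3}$, $s=\lceil8K\log n\rceil$ and $w=10s$. The hypothesis gives $n-1\ge30ws$ and $w^2\le n/3$. We first prove a selection lemma for these parameters.

**Lemma 2 (Selecting a mode).** *Let there be $N\le2^s$ modes $g$, with probabilities $p_g>0$ and sets $D(g)\subseteq[n]$ of size at most $s$. Let "clash" be a symmetric relation such that the modes clashing with any one mode have total probability at most $2K\delta$. Then there is a function of finite independent $U_2,\dots,U_n$ that selects $g$ with probability $p_g$ and has the following property. If a change in $U_j$ alone turns $g$ into $g'\ne g$, then $g$ and $g'$ do not clash, and $j\notin D(g)\cup D(g')$.*

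*Proof.* **The window.** For a uniformly random $w$-subset $W$ of $\{2,\dots,n\}$,
$$\mathbb E\,4^{|D(g)\cap W|}=\sum_{J\subseteq D(g)}3^{|J|}P(J\subseteq W)\le\Big(1+\frac{3w}{n-1}\Big)^s<1.11.$$
Fix $W$ with $\sum_gp_g4^{t_g}<1.11$, where $t_g=|D(g)\cap W|$. Since $4^t-1\ge\frac34\,4^t$ for $t\ge1$,
$$\sum_{g:\,t_g\ge t}p_g\le0.15\cdot4^{-t}\qquad(t\ge1).\tag{5}$$

**Cutting the modes into tiles.** Call $g$ *large* if $t_g=0$ and $p_g\ge1/(4N)$. Large modes have total probability above $0.7$. Fix a large mode $g_0$, and give every other mode $g$ a *parent*:

- If $g$ does not clash with $g_0$, its parent is $g_0$.
- Otherwise, its parent is a large mode that clashes with neither $g$ nor $g_0$. One exists because $4K\delta<0.7$.

This defines a tree of depth at most two. Process it from the leaves up. Cut the remaining probability of $g$ into *tiles* of volume $2^{t_g-w}$ and *shape* $D(g)\cap W$. If the last tile is incomplete, fill it with probability borrowed from the parent, and call it *mixed*.

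Mixed tiles have total volume at most $N2^{s-w}\le2^{-8s}<1/(4N)$, so no parent runs out. All tile volumes are multiples of $2^{-w}$, and the total probability is 1. The root therefore needs no borrowing.

Say that two tiles clash if a mode of one clashes with a mode of the other. The tiles clashing with any one tile have total volume at most
$$\kappa=4K\delta+2^{-8s}\le5n^{-2}.$$
By (5), for $1\le t\le s$, the tiles with shapes of size at least $t$ have total volume at most $0.2\cdot4^{-t}$.

**Placing the tiles.** We partition the cube $\{0,1\}^W$, with the uniform measure, so that each tile occupies a subcube whose free coordinates are its shape.

First place the tiles of nonempty shape, in decreasing order of the size $t$ of the shape. A set of volume $v$ meets at most a fraction $2^tv$ of the subcubes of a given shape. The earlier tiles therefore exclude a fraction at most $0.1$. The neighbours of earlier clashing tiles exclude a fraction at most
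$$2^tw\min(4^{-t},\kappa)\le w\sqrt\kappa<1/2.$$
So the new tile can be placed disjoint from all earlier tiles and adjacent to none that clashes with it.

The remaining tiles are single points, with total volume at least $0.95$. Assign them to the remaining vertices so as to minimize the number of cube edges that join distinct clashing tiles. Suppose such an edge remains. One of its endpoints, $x$, holds a point tile. Choose another vertex $y$ holding a point tile such that:

- $y$ is neither $x$ nor a neighbour of $x$;
- the tile at $y$ clashes with no tile adjacent to $x$;
- the tile at $x$ clashes with no tile adjacent to $y$.

These conditions exclude volume at most $(w+1)2^{-w}+2w\kappa<0.95$, so $y$ exists. Swapping the two tiles removes every offending edge at $x$ and creates none. This contradicts minimality.

**Selecting.** For $j\in W$, let $U_j$ hold a fair bit. These bits select a vertex, and hence a tile. For each mixed tile, choose between its two modes in the correct proportion, using a separate coin held in $U_a$, where $a\in W$ is outside the shape of the tile. Each mode is then selected with probability $p_g$.

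Suppose a change in $U_j$ changes the mode. If the tile is unchanged, then $j=a$, and the two modes are a mode and its parent. If the tile changes, then $j\in W$ lies outside both shapes, and the tiles do not clash. Parents have $D\cap W=\emptyset$, so the required property holds in both cases. ∎

We now take the random profile of a tuple on $\mathcal G^+$ and split it into modes.

**Step 1: binning the first variable.** Let $\Pi$ be the random partition of the domains according to their values of $X_1$. Each block is a union of $\sim_1$-classes. Condition on $\Pi$, and let $q_A(x)$ be the probability that block $A$ has first value $x$. Different blocks have different values, so $\sum_Aq_A(x)\le1$.

Call this sum the *load* of $x$. Starting from single values, merge bins as long as the merged load is at most 1. At the end, at most one bin has load at most $1/2$. The total load is at most $K$, so there are at most $2K$ bins.

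The matrix $q_A(\text{bin})$ has row sums 1 and column sums at most 1. By the Birkhoff–von Neumann theorem, it is the expectation of a random injection $\iota$ from blocks to bins. Draw $\Pi$ and then $\iota$. For each block $A$ independently, draw its rows from their original law given $\Pi$ and given that their first value lies in $\iota(A)$.

Every row keeps its law. Rows in different blocks still have different first values, so $\Delta(\omega,\omega)=\emptyset$ still holds. We use this profile from now on.

**Step 2: modes.** Give a prefix $z$ the mass $\sum_eP^e(z)$. Call it *heavy* if its mass exceeds $\delta$, and *light* otherwise. At each heavy prefix of length less than $n$, designate a next value of greatest mass as the *default*.

For each heavy prefix, group its light one-step extensions into *buckets* of mass at most $2\delta$, with at most one bucket of mass at most $\delta$. This is achieved by repeatedly merging two buckets of mass at most $\delta$.

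The *exit* of a row is the bucket that contains its first light prefix. If the row has no light prefix, its exit is the row itself. There are at most $(n+3)K/\delta$ exits.

A *mode* consists of $\Pi$, $\iota$ and the exits of all $K$ rows. The number of modes of positive probability is at most
$$\big(K\cdot2K\cdot(n+3)K/\delta\big)^K\le n^{8K}\le2^s.$$

The exit of a row determines its longest heavy prefix. Let $D(g)$ contain, for every row of mode $g$:

- the positions within that prefix at which the row takes a non-default value;
- the position at which the row enters its bucket, if it has one.

A non-default value at least halves the mass. Hence $|D(g)|\le K(\log(K/\delta)+1)\le s$.

Two modes *clash* if they have a bucket in common. A given bucket occurs in the profile with probability at most $2\delta$, and a mode has at most $K$ buckets. Lemma 2 therefore applies.

**Step 3: the model.** Select the mode $g$ by Lemma 2. Given $g$, the blocks remain independent, because the conditioning concerns each block separately.

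For every $g$ and every block $A$, the private noise of $X_1$ holds a draw of the first value of $A$ given $g$. For every $g$, $A$ and possible first value $x$, the variable $U_1$ holds a draw of the rows of $A$ given $g$ and $x$. Assemble the profile $T$ from these draws. It has the required law.

It remains to check the hypothesis of Lemma 1. The first column does not depend on $U_1$, which settles $i=1$. For $i\ge2$, consider two exogenous states that differ only in $U_i$ and in the private noise of $X_1$. Suppose that a row of one profile and a row of the other first differ at position $i$. We derive a contradiction in each of three cases.

1. *The modes are equal.* The two rows have the same first value. They therefore lie in the same bin and the same block, and they come from the same draw in $U_1$. Within one draw, two rows can first differ at $i$ only if they belong to different $\sim_i$-classes. So if the rows belong to the same class, this case is impossible.
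2. *The modes differ, and the common prefix is light.* The rows have the same exit bucket, so the modes clash. This contradicts Lemma 2.
3. *The modes differ, and the common prefix is heavy.* One of the rows takes a non-default value at $i$, so $i$ lies in the set $D$ of its mode. This contradicts Lemma 2.

Thus $i$ is not in the discrepancy set of the two profiles. By Lemma 1, the tuple belongs to $\mathcal M(\mathcal G^-)$. ∎

## C Limitations

A factor of $\log n$ remains between the bounds for knock-out designs. For arbitrary designs, we have not determined the exponent, which lies between $1/2$ and $1$. The constants are large, so the lower bounds say little about small systems.

A domain here is a single distribution. An experiment that reports $P(\cdot\mid do(\mathbf x))$ for every value $\mathbf x$ counts as one domain per value, and our lower bounds do not apply if it is counted only once.

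Finally, separation concerns sets of distributions, as in [2]. This makes the lower bounds strong. It also means that Proposition 1 guarantees only that distinguishing data exist, not that every SCM produces them.
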